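\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ck}{\mathcal C_\kappa}
\newcommand{\Vl}{\underline V^\delta}
\newcommand{\Vu}{\overline V^\delta}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Reaction Delay in Zero-Sum Differential Games: Semiconvex Bounds and Existence of Saddle Points for Strongly Convex Control Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of a reaction delay in zero-sum differential games of fixed duration in $\R^n$, with dynamics $\dot x=u+v$, uniformly smooth data and strongly convex control costs. The Hamiltonian need not be convex or concave, and nothing is assumed about the singularities of the value $V$. Let $W_\kappa$ be the largest subsolution of Isaacs' equation that is $\kappa$-semiconvex in the state. If the maximizer has a small delay $\delta$ and the players may randomize, the lower and upper values lie between $W_{c/\delta}$ and $W_{C/\delta}$. There is no error term, and the constants are explicit and independent of the dimension and the horizon. Hence the maximizer has an optimal strategy with positive delay exactly at the positions where a semiconvex subsolution touches $V$. We deduce that the game in strategies with delay has a saddle point, pure or random, if and only if $V$ is of class $C^2$ near a characteristic joining the initial position to the terminal time. In an example the maximizer has optimal strategies, but none is pure. A separate short argument gives the two pure-strategy values with delay at the corner of Ruiz's conic escape game, which lies outside this class.
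\end{abstract}

\section{Introduction}\label{sec:intro}
A player needs some time to notice what the opponent has done. Strategies with a positive delay model this. They also put a differential game in normal form, because any two of them determine a single play \citep{cq2008}. We ask what a given delay costs, when it costs nothing, and when the normal form has a saddle point.

The question comes from the conic escape game of \citet{ruiz2026a}. Its barrier has a corner at which the evader has two escape routes that call for opposite turns of the pursuer. There the player who may react instantly wins, and the outcome with a positive delay was left open. The gap is absent for a faster evader \citep{ruiz2026b}. The example suggests that the effect of a delay is governed by the concave corners of the value. For a general class of smooth games we prove a quantitative form of this: a delay $\delta$ acts as a lower bound of order $-1/\delta$ on the Hessian.

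Games with information lag go back to \citet{scarf1957} and \citet{isaacs1965}. Differential games with lag were studied by \citet{sokolov1970} and \citet{ledyaev1980}, and particular pursuit games by \citet{mudrik2026} and \citet{zhao2026}. In linear-quadratic games a sufficiently short delay leaves the value unchanged, under a conjugate-point condition \citep{basar1995}. More generally, a smooth solution of Isaacs' equation yields a feedback saddle point \citep{isaacs1965,kunisch2026}. Without smoothness, saddle points are obtained by admitting limits of sampled motions as plays \citep{ks1988,berkovitz1985}. To our knowledge, no necessary and sufficient condition was known for exact optimal strategies or saddle points with delay in nonlinear games.

We consider fully actuated games of fixed duration with strongly convex control costs, under assumptions (A1)--(A3) below. The pursuer maximizes, $V$ is the value without delay, and $W_\kappa$ is the largest $\kappa$-semiconvex subsolution of Isaacs' equation. For these games we prove the following.
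\begin{enumerate}[label=(\roman*)]
\item If the pursuer has a small delay $\delta$, the lower and upper values in random strategies lie between $W_{\lambda/(4\delta)}$ and $W_{2\Lambda/\delta}$, where $\lambda$ and $\Lambda$ are the convexity and smoothness constants of the data (Theorem~\ref{thm:main}).
\item The pursuer has an optimal random strategy with positive delay at a position if and only if $W_\kappa=V$ there for some $\kappa$. One positive delay is free at all positions if and only if $V$ is uniformly semiconvex in the state (Corollary~\ref{cor:free}).
\item A saddle point in strategies with delay exists if and only if $V$ is $C^2$ near a whole characteristic issued from the initial position. It can then be taken pure (Theorem~\ref{thm:saddle}).
\item A player may have optimal strategies but no pure one, although Isaacs' condition holds (Proposition~\ref{prop:example}).
\end{enumerate}
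In a game with lag, the delayed player must in principle keep track of a distribution on the recent past. Result (i) replaces this, up to a constant factor in the delay, by a problem on the original state space. Result (iii) is a converse to Isaacs' verification theorem.

The pursuer's strategy uses a minimax argument related to the stochastic program synthesis of \citet{kk1995} for linear-convex games and to the blind-player game of \citet{cs2012}. Here the convexity comes from semiconvexity on short intervals. The evader's strategy uses the splitting of \citet{am1995}, applied to a fictitious state instead of a belief. Convexity constraints in the belief variable occur in Hamilton--Jacobi equations for incomplete information \citep{cardaliaguet2009}.

Section~\ref{sec:problem} formulates the game, and Section~\ref{sec:main} constructs $W_\kappa$ and states the bounds. Sections~\ref{sec:P} and~\ref{sec:E} prove them. Section~\ref{sec:saddle} treats saddle points, and Section~\ref{sec:conic} returns to the conic game. Two technical lemmas are proved in the appendices.

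\section{Problem formulation}\label{sec:problem}
From a position $(t_0,x_0)\in[0,T)\times\R^n$, the evader chooses $u$ to minimize, and the pursuer chooses $v$ to maximize,
\begin{equation}\label{eq:game}
J(u,v)=\int_{t_0}^T\bigl[L(t,x,u)-M(t,x,v)\bigr]dt+G(x(T)),\qquad \dot x=u+v,\quad x(t_0)=x_0 .
\end{equation}
The following assumptions hold everywhere except in Section~\ref{sec:conic}.
\begin{enumerate}[label=(A\arabic*)]
\item $L$ and $M$ are $C^2$ on $[0,T]\times\R^n\times\R^n$. They and their derivatives up to order two are bounded when the control ranges over a bounded set.
\item $G$ is $C^2$, and there are $0<\lambda\le\Lambda$ such that $L_{uu},M_{vv}\ge\lambda I$ and the Hessians of $L$ in $(x,u)$, of $M$ in $(x,v)$ and of $G$ have operator norm at most $\Lambda$.
\item $L_x$, $M_x$ and $DG$ are bounded.
\end{enumerate}
Exchanging the players and replacing $J$ by $-J$ preserves these assumptions, so every statement has a mirror image. Put $\ell(t)=\|DG\|_\infty+(T-t)(\|L_x\|_\infty+\|M_x\|_\infty)$ and $\ell=\ell(0)$.

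\paragraph{Hamiltonian and controls} Let
\[
H(t,x,p)=\min_{u\in\R^n}\{p\cdot u+L(t,x,u)\}+\max_{v\in\R^n}\{p\cdot v-M(t,x,v)\}.
\]
The optimizers $u^*(t,x,p)$ and $v^*(t,x,p)$ solve $L_u=-p$ and $M_v=p$, and are Lipschitz in $(x,p)$. The function $H$ is $C^2$, with $H_p=u^*+v^*$ and $H_x=L_x-M_x$. It is a difference of two functions convex in $p$, and in general is neither convex nor concave.

Controls are measurable functions with values in the closed ball $\mathbb B$ of radius $R$. Here $R$ is any number such that $|u^*|,|v^*|\le R-1$ whenever $|p|\le\ell$. Unless stated otherwise, $C$ denotes constants that depend only on the data and $R$.

\paragraph{The game without delay} For Lipschitz $g$ and $t\le s$, let $S_{t,s}g$ be the Lipschitz viscosity solution, at time $t$, of Isaacs' equation
\begin{equation}\label{eq:isaacs}
\partial_t\phi+H(t,x,D\phi)=0
\end{equation}
with $\phi(s,\cdot)=g$. We use the following standard facts \citep{es1984,bardi1997}. The operators $S_{t,s}$ preserve order, commute with the addition of constants, and satisfy $S_{t,s}S_{s,s'}=S_{t,s'}$. If $g$ is $\ell(s)$-Lipschitz, then $S_{t,s}g$ is $\ell(t)$-Lipschitz, $\|S_{t,s}g-g\|_\infty\le C(s-t)$, and
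\begin{equation}\label{eq:EK}
S_{t,s}g(x)=\inf_A\sup_v\Bigl\{\int_t^s(L-M)+g(x(s))\Bigr\}.
\end{equation}
In~\eqref{eq:EK} the state starts from $x$ at time $t$, and $u=A[v]$ with $A$ nonanticipative. The value of the game is $V(t,\cdot)=S_{t,T}G$.

\paragraph{Strategies with delay} Control sets carry the Borel $\sigma$-field of $L^2$. A \emph{pure strategy with delay} $\delta\ge0$ of the pursuer is a Borel map $B$ such that, for every $s\in[t_0,T]$,
\[
u=u'\text{ a.e. on }[t_0,s]\quad\Longrightarrow\quad B[u]=B[u']\text{ a.e. on }[t_0,\min\{s+\delta,T\}].
\]
A \emph{(random) strategy with delay} $\delta$ is a jointly Borel family $(B_\omega)$ of such maps, with $\omega$ uniform on $[0,1]$. These form the set $\mathcal S_P^\delta$, and $\mathcal S_E^\delta$ is defined likewise. The players randomize independently. If at least one delay is positive, induction over time gives a unique pair of controls consistent with both strategies, and it is Borel in the random parameters. When the pursuer has delay $\delta>0$, the lower and upper values are
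\[
\Vl(t_0,x_0)=\sup_{\mathcal S_P^\delta}\ \inf_{\mathcal S_E^0}\ \E J\ \le\ \inf_{\mathcal S_E^0}\ \sup_{\mathcal S_P^\delta}\ \E J=\Vu(t_0,x_0).
\]

\begin{lemma}[Late execution]\label{lem:shift}
If $\tilde v(t)=v(t-h)$ for $t\ge t_0+h$, then $|J(u,\tilde v)-J(u,v)|\le Ch$. The same holds for a shift of $u$.
\end{lemma}
\begin{proof}
The two trajectories are $2R$-Lipschitz and differ by at most $2Rh$. Substitute $t\mapsto t+h$ in the integral of $M$, and use that $L$ and $M$ are bounded and Lipschitz for controls in $\mathbb B$.
\end{proof}

\paragraph{Mismatch of the controls} Put
\[
e(t,x,u,v)=L_u(t,x,u)+M_v(t,x,v),\qquad F(t,x,v)=u^*\bigl(t,x,M_v(t,x,v)\bigr),\qquad \theta=\frac1{2\Lambda}.
\]
The mismatch $e$ vanishes exactly when $u$ and $v$ are optimal for the same costate, that is, when $u=F(t,x,v)$. By (A2), $F$ is $(2\Lambda/\lambda)$-Lipschitz in $x$, and
\begin{equation}\label{eq:mismatch}
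|u-F(t,x,v)|\le|e(t,x,u,v)|/\lambda .
\end{equation}

\begin{lemma}[Feedback with a surplus]\label{lem:feedback}
Let $s<s'$, let $g$ be $\ell(s')$-Lipschitz, and let $\varepsilon,R'>0$. The evader has a Borel sample-and-hold state feedback on $[s,s']$, with $|u|\le R-1$, such that for every initial state and every measurable $w$ with $|w|\le R'$, the solution of $\dot y=u+w$ satisfies
\[
\int_s^{s'}\bigl[L(t,y,u)-M(t,y,w)+\theta|e(t,y,u,w)|^2\bigr]dt+g(y(s'))\le S_{s,s'}g(y(s))+\varepsilon .
\]
\end{lemma}

The proof is in Appendix~\ref{app:feedback}. The pursuer can simulate the mirror image of this feedback against the observed control, and execute the result $\delta$ later. With Lemma~\ref{lem:shift} this gives
\begin{equation}\label{eq:rough}
V-C\delta\le\Vl\le\Vu\le V .
\end{equation}

In the \emph{game with delays}, each player selects a strategy with a positive delay of its own choice. By~\eqref{eq:rough} and its mirror image, this game has value $V(t_0,x_0)$. A strategy with positive delay is \emph{optimal} if it guarantees $V(t_0,x_0)$ in expectation against all strategies of the opponent with positive delay. Saddle points are exactly the pairs of optimal strategies.

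\section{Semiconvex subsolutions and the values with delay}\label{sec:main}
A function $g$ is \emph{$\kappa$-semiconvex} if $g+\frac\kappa2|\cdot|^2$ is convex, and \emph{$\kappa$-semiconcave} if $-g$ is $\kappa$-semiconvex. Write $\phi(t)=\phi(t,\cdot)$. A \emph{$\kappa$-subsolution} is a Lipschitz function $\phi$ on $[0,T]\times\R^n$ such that every $\phi(t)$ is $\kappa$-semiconvex, $\phi(T)\le G$, and
\begin{equation}\label{eq:sub}
\phi(t)\le S_{t,s}\phi(s)\qquad(t\le s).
\end{equation}
In differential form, the requirements are $\partial_t\phi+H(t,x,D\phi)\ge0$ and $D^2\phi\ge-\kappa I$ in the viscosity sense. Every $\kappa$-subsolution lies below $V$.

For Lipschitz $g$, define
\begin{equation}\label{eq:hull}
\Ck g(x)=\inf\Bigl\{\E\bigl[g(x+\xi)+\tfrac\kappa2|\xi|^2\bigr]:\ \xi\text{ finitely valued},\ \E\xi=0\Bigr\}.
\end{equation}
Then $\Ck g+\frac\kappa2|\cdot|^2$ is the convex envelope of $g+\frac\kappa2|\cdot|^2$, so $\Ck g$ is the largest $\kappa$-semiconvex function below $g$. The operator $\Ck$ preserves order and does not increase uniform distances. Since~\eqref{eq:hull} is an infimum of averages of translates of $g$, plus constants, $\Ck$ also preserves Lipschitz bounds and semiconcavity bounds.

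For a partition $\Pi=\{0=s_0<\dots<s_m=T\}$, set
\begin{equation}\label{eq:scheme}
\phi_\Pi(T)=G,\qquad \phi_\Pi(t)=\Ck S_{t,s_{k+1}}\phi_\Pi(s_{k+1})\quad(s_k\le t<s_{k+1}).
\end{equation}

\begin{proposition}[Largest subsolution]\label{prop:W}
For $\kappa\ge\Lambda$, the functions $\phi_\Pi$ decrease under refinement, and $W_\kappa=\inf_\Pi\phi_\Pi$ is the largest $\kappa$-subsolution. It is nondecreasing in $\kappa$, $W_\kappa(T)=G$, and $W_\kappa(t)$ is $\ell(t)$-Lipschitz.
\end{proposition}
\begin{proof}
Inserting a point in $\Pi$ inserts one more factor $\Ck$, which can only lower the result. Each $\phi_\Pi(t)$ is $\ell(t)$-Lipschitz and $\kappa$-semiconvex, also at $t=T$ because $\kappa\ge\Lambda$. It is therefore fixed by $\Ck$. For $t<s$ in $\Pi$ it follows, one step at a time, that
\[
\|\phi_\Pi(t)-\phi_\Pi(s)\|_\infty\le C(s-t),\qquad \phi_\Pi(t)\le S_{t,s}\phi_\Pi(s).
\]
For each $t$, the decreasing net $\phi_\Pi(t)$ converges locally uniformly. By~\eqref{eq:EK}, $S_{t,s}g(x)$ depends only on the values of $g$ in a bounded set. Hence all these properties pass to $W_\kappa$. Finally, backward induction shows that every $\kappa$-subsolution lies below every $\phi_\Pi$.
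\end{proof}

\begin{theorem}[Values with delay]\label{thm:main}
Assume \textup{(A1)--(A3)}. There is $\delta_0>0$, depending only on $\lambda$ and $\Lambda$, such that the following holds for $0<\delta\le\delta_0$ and every position $(t_0,x_0)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Pursuer's guarantee.} Some strategy in $\mathcal S_P^\delta$ gives $\E J\ge W_{\lambda/(4\delta)}(t_0,x_0)$ against every strategy in $\mathcal S_E^0$.
\item \emph{Evader's guarantee.} For every $\varepsilon>0$, some evader strategy gives $\E J\le W_{2\Lambda/\delta}(t_0,x_0)+\varepsilon$ against every strategy in $\mathcal S_P^\delta$. It can be chosen with a positive delay, which depends on $\varepsilon$.
\end{enumerate}
In particular,
\[
W_{\lambda/(4\delta)}\le\Vl\le\Vu\le W_{2\Lambda/\delta}.
\]
\end{theorem}

The two parts are proved in Sections~\ref{sec:P} and~\ref{sec:E}. Because the bounds carry no error term, they decide whether the value is attained.

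\begin{corollary}[When a delay is free]\label{cor:free}
Assume \textup{(A1)--(A3)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The pursuer has an optimal strategy at $(t_0,x_0)$ if and only if $W_\kappa(t_0,x_0)=V(t_0,x_0)$ for some $\kappa\ge\Lambda$.
\item There is $\delta>0$ with $\Vl\equiv V$ if and only if $V(t)$ is semiconvex uniformly in $t$.
\item If $V(t_0,\cdot)$ has two supergradients $p,p'$ at $x_0$, then
\[
\liminf_{\delta\downarrow0}\frac{(V-\Vu)(t_0,x_0)}{\delta}\ge\frac{|p-p'|^2}{16\Lambda}.
\]
With~\eqref{eq:rough}, the loss at a concave corner is therefore of exact order $\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
A strategy with a given delay also has every shorter delay, and $W_\kappa\le V$ is nondecreasing in $\kappa$. So (a) follows from the theorem. Part (b) follows too, because $W_\kappa\equiv V$ exactly when $V$ is a $\kappa$-subsolution. For (c), let $\kappa=2\Lambda/\delta$ and take $\xi=\pm(p'-p)/(2\kappa)$ with equal probabilities in~\eqref{eq:hull}. At $x_0$ this gives $W_\kappa(t_0)\le\Ck V(t_0)\le V(t_0)-|p-p'|^2/(8\kappa)+o(1/\kappa)$.
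\end{proof}

\section{The pursuer's guarantee}\label{sec:P}
On a short interval, semiconvexity of the terminal payoff makes the payoff convex in the evader's control. A minimax theorem then lets the pursuer replace observation by randomization.

Let $\delta_0\le1$ satisfy $4\Lambda\delta_0+8\Lambda\delta_0^2\le\lambda/2$. In this section $\delta\le\delta_0$, $\kappa=\lambda/(4\delta)\ge\Lambda$ and $\phi=W_\kappa$.

\subsection{Convexity on short intervals}
For $I=[s,s']$, let $\mathcal U_I$ be the set of controls on $I$ with the strong $L^2$ topology, and $\mathcal V_I$ the same set with the weak topology. The latter is compact and metrizable and has the same Borel sets. For the trajectory with $x(s)=x$, put
\[
J_I(x,u,v)=\int_I(L-M)\,dt+\phi(s',x(s')).
\]
This function is Lipschitz in $(x,u)$, uniformly in $v$. It is upper semicontinuous in $v\in\mathcal V_I$, because weak convergence of controls gives uniform convergence of trajectories and $M$ is convex in $v$.

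If $|I|\le2\delta$, then \emph{$J_I$ is convex in $u$}. Indeed, a variation $\Delta$ of $u$ changes the state by $z(t)=\int_s^t\Delta$, where $|z(s')|^2\le2\delta\|\Delta\|_{L^2}^2$ and $\|z\|_{L^2}\le2\delta\|\Delta\|_{L^2}$. In the direction $\Delta$, the second derivative of the integral is at least
\[
(\lambda-4\Lambda\delta-8\Lambda\delta^2)\|\Delta\|_{L^2}^2\ge\tfrac\lambda2\|\Delta\|_{L^2}^2 .
\]
The terminal term is semiconvex in this direction, with constant $\kappa|z(s')|^2\le\frac\lambda2\|\Delta\|_{L^2}^2$.

\subsection{Plans and their extension}
A \emph{plan} on $I$ is a probability law $\mu$ on $\mathcal V_I$. Plans form a compact convex metrizable set under weak convergence. Let $\mathcal A_I$ be the set of Borel nonanticipative maps $\mathcal V_I\to\mathcal U_I$. The guarantee of a plan is
\begin{equation}\label{eq:Q}
Q_I(x,\mu)=\inf_{A\in\mathcal A_I}\int J_I(x,A[v],v)\,\mu(dv).
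\end{equation}
The continuous maps in $\mathcal A_I$ form a convex set $\mathcal A_I^c$, which is separable in the uniform metric. Fix a countable dense subset $\mathcal D_I$.

\begin{lemma}[Continuous replies]\label{lem:cont}
The infimum in~\eqref{eq:Q} is unchanged when restricted to $\mathcal A_I^c$ or to $\mathcal D_I$. The function $Q_I$ is upper semicontinuous.
\end{lemma}

The proof is in Appendix~\ref{app:cont}. We also use three classical results.
\begin{itemize}
\item Let $X$ be compact and convex and $Y$ convex. If a real function $f$ on $X\times Y$ is affine and upper semicontinuous in the first variable and convex in the second, then $\max_X\inf_Yf=\inf_Y\max_Xf$ \citep{fan1953}.
\item An upper semicontinuous function on a closed subset of the product of a metric space and a compact metric space has a maximizer in the second variable that is Borel in the first \citep[Proposition~7.33]{bs1978}.
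\item A Borel family of laws on a product of Borel spaces has a jointly Borel disintegration \citep[Proposition~7.27]{bs1978}.
\end{itemize}

\begin{lemma}[Extension of a plan]\label{lem:extend}
Let $I=[s,s']$ have length at most $\delta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $x$ there is a plan $\mu$ on $I$ with $Q_I(x,\mu)\ge\phi(s,x)$.
\item Let $I'=[s',s'']$ have length at most $\delta$. There is a plan $N(x,\mu,v)$ on $I'$, Borel in the state $x$, the plan $\mu$ on $I$ and $v\in\mathcal V_I$, such that for every $A\in\mathcal A_I$
\begin{equation}\label{eq:extend}
\int\Bigl[\int_I(L-M)\,dt+Q_{I'}\bigl(x(s'),N(x,\mu,v)\bigr)\Bigr]\mu(dv)\ge Q_I(x,\mu).
\end{equation}
Here the trajectory starts from $x$ and is driven by $(A[v],v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:cont}, the minimax theorem, \eqref{eq:EK} and~\eqref{eq:sub},
\[
\max_\mu Q_I(x,\mu)=\inf_{A\in\mathcal A_I^c}\max_vJ_I(x,A[v],v)\ge S_{s,s'}\phi(s')(x)\ge\phi(s,x).
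\]

(b) Let $\bar I=I\cup I'$, and let $\mathcal P_\mu$ be the compact convex set of laws on $\mathcal V_{\bar I}=\mathcal V_I\times\mathcal V_{I'}$ with first marginal $\mu$. Since $|\bar I|\le2\delta$, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\max_{\pi\in\mathcal P_\mu}Q_{\bar I}(x,\pi)=\inf_{\bar A\in\mathcal A_{\bar I}^c}\ \max_{\pi\in\mathcal P_\mu}\int J_{\bar I}\bigl(x,\bar A[v,v'],(v,v')\bigr)\,d\pi .
\end{equation}
Fix $\bar A$. Its restriction to $I$ depends only on $v$ and defines some $A_1\in\mathcal A_I$. For fixed $v$, its restriction to $I'$ is nonanticipative in $v'$. Hence~\eqref{eq:EK} and~\eqref{eq:sub} on $I'$ give
\[
\max_{v'}J_{\bar I}\bigl(x,\bar A[v,v'],(v,v')\bigr)\ge J_I(x,A_1[v],v).
\]
A Borel maximizer $v'(v)$ defines an element of $\mathcal P_\mu$. So~\eqref{eq:minimax} is at least $Q_I(x,\mu)$. Choose a maximizer $\pi(x,\mu)$ of its left side, Borel in $(x,\mu)$, and disintegrate it as $\mu(dv)\,N(x,\mu,v)(dv')$.

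Now let $A\in\mathcal A_I$ and $\varepsilon>0$. For each $v$, let $A'_v$ be the first member of $\mathcal D_{I'}$ that attains $Q_{I'}(x(s'),N(x,\mu,v))$ within $\varepsilon$. The map $(v,v')\mapsto(A[v],A'_v[v'])$ belongs to $\mathcal A_{\bar I}$. Therefore the left side of~\eqref{eq:extend}, increased by $\varepsilon$, is at least $Q_{\bar I}(x,\pi(x,\mu))\ge Q_I(x,\mu)$.
\end{proof}

The new plan in (b) does not depend on the evader's control on $I$. This is what allows a delay.

\subsection{Verification}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Divide $[t_0,T]$ into intervals $I_k=[t_k,t_{k+1}]$, $0\le k<m$, of length $\delta$, except that the last may be shorter. Write $x_k=x(t_k)$. The pursuer starts from the plan $\mu_0$ of Lemma~\ref{lem:extend}(a). It draws its control $v_k$ on $I_k$ from $\mu_k$, by a Borel rule using a fresh uniform variable, and sets
\[
\mu_{k+1}=N(x_k,\mu_k,v_k),
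\]
with $N$ the map for $I_k,I_{k+1}$. For fixed random variables, its control up to the end of $I_{k+1}$ depends on $u$ only through $u|_{[t_0,t_k]}$. So this strategy has delay $\delta$.

By conditioning on the evader's random parameter, we may assume that the evader's strategy is pure. Given $v_0,\dots,v_{k-1}$, the state $x_k$ and the plan $\mu_k$ are fixed, $v_k$ has law $\mu_k$, and the evader's control on $I_k$ is $A[v_k]$ for some $A\in\mathcal A_{I_k}$. Let
\[
Y_k=\int_{t_0}^{t_k}(L-M)\,dt+Q_{I_k}(x_k,\mu_k).
\]
Then~\eqref{eq:extend} gives $\E Y_{k+1}\ge\E Y_k$. Since $\phi(T)=G$, the definition of $Q$ gives $\E J\ge\E Y_{m-1}$. Hence $\E J\ge Y_0\ge\phi(t_0,x_0)$.
\end{proof}

\section{The evader's guarantee}\label{sec:E}
The evader plays for a fictitious state, which it displaces at random as in~\eqref{eq:hull}. Each displacement is withdrawn at a constant rate over a time $\delta$, so it has disappeared before the pursuer can respond. Its effect on the true payoff is then of second order on average, and the term $\frac\kappa2|\xi|^2$ pays for it.

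\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\delta\le1$ and $\kappa=2\Lambda/\delta$. Up to the last step, $C$ depends only on $\lambda$ and $\Lambda$. Choose a partition $\Pi\ni t_0$ of mesh less than $\delta$ with $\phi_\Pi(t_0,x_0)\le W_\kappa(t_0,x_0)+\varepsilon$. Let $t_0<\dots<t_m=T$ be its points in $[t_0,T]$. Put $\phi_k=\phi_\Pi(t_k)$ and $\psi_k=S_{t_k,t_{k+1}}\phi_{k+1}$, so that $\phi_k=\Ck\psi_k$.

\emph{The strategy.} At each $t_k$ with $k<m$, the evader draws a vector $\xi_k$. With $\mathcal I(t)=\{k<m:t-\delta<t_k\le t\}$, set
\[
\eta(t)=\sum_{k\in\mathcal I(t)}\Bigl(1-\frac{t-t_k}{\delta}\Bigr)\xi_k,\qquad
\zeta(t)=\frac1\delta\sum_{k\in\mathcal I(t)}\xi_k,\qquad y=x+\eta,\qquad w=v-\zeta .
\]
The fictitious state $y$ starts from $y(t_0^-)=x_0$, jumps by $\xi_k$ at $t_k$, and otherwise satisfies $\dot y=u+w$.

The law of $\xi_k$ is centered and finitely supported. It is chosen from $z=y(t_k^-)$ so that
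\begin{equation}\label{eq:split}
\E\bigl[\psi_k(z+\xi_k)+\tfrac\kappa2|\xi_k|^2\bigr]\le\phi_k(z)+\varepsilon/m .
\end{equation}
Both functions are Lipschitz, so one law can serve for all $z$ in a cube of a fine grid. We have $|x-x_0|\le2RT$, and $|y-x|$ is bounded by the sum of the earlier $|\xi_j|$. By induction on $k$, only finitely many cubes and values of $\xi_k$ can occur, whatever the controls. In particular $|w|\le R'$ for some $R'$. On $[t_k,t_{k+1})$ the evader applies to $y$ the feedback of Lemma~\ref{lem:feedback} for $g=\phi_{k+1}$, this $R'$ and accuracy $\varepsilon/m$. This defines a strategy in $\mathcal S_E^0$.

\emph{The fictitious payoff.} It suffices to consider a pure pursuer strategy with delay $\delta$. There are then finitely many plays. Let $\mathcal G_k=\sigma(\xi_0,\dots,\xi_{k-1})$. The play up to $t_k$ is $\mathcal G_k$-measurable, and $\E[\xi_k\mid\mathcal G_k]=0$. Because of the delay, the restriction of $v$ to times up to $t_k+\delta$ is also $\mathcal G_k$-measurable.

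Let $\|\cdot\|$ be the norm of $L^2(dt\otimes d\mathbb P)$, write $e=e(t,y,u,w)$, and put
\[
Z^2=\frac1\delta\sum_k\E|\xi_k|^2,\qquad \tilde J=\int_{t_0}^T[L(t,y,u)-M(t,y,w)]\,dt+G(y(T)).
\]
Summing~\eqref{eq:split} and the inequalities of Lemma~\ref{lem:feedback} gives
\begin{equation}\label{eq:fict}
\E\tilde J+\theta\|e\|^2+\Lambda Z^2\le W_\kappa(t_0,x_0)+3\varepsilon .
\end{equation}
The $\xi_k$ are orthogonal, and each is active for a time at most $\delta$. Hence
\begin{equation}\label{eq:sizes}
\|\zeta\|\le Z,\qquad\|\eta\|\le\delta Z,\qquad\E|\eta(T)|^2\le\delta Z^2 .
\end{equation}

\emph{A prediction of the play.} Fix $t$. The set $\mathcal I(t)$ is nonempty; let $j$ be its least element. Let $\hat x(t)$ be the value at $t$ of the solution of $\dot z=F(s,z,v)+v$ with $z(t_j)=x(t_j)$, and let $\hat u(t)=F(t,\hat x(t),v(t))$. Since $t<t_j+\delta$, the variable $\hat x(t)$ is $\mathcal G_j$-measurable, and so are $v(t)$ and $\hat u(t)$ for almost every $t$. On the other hand, $\eta(t)$ and $\zeta(t)$ have conditional mean zero given $\mathcal G_j$.

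Put $r=|e|+|\eta|+|\zeta|$. By~\eqref{eq:mismatch} and (A2), $|u-F(t,x,v)|\le Cr$. Gr\"onwall's inequality then gives $|x(t)-\hat x(t)|\le C\int_{t_j}^tr$. Therefore
\begin{equation}\label{eq:pred}
\|x-\hat x\|\le C\delta\|r\|,\qquad\|u-\hat u\|\le C\|r\|,\qquad\E|x(T)-\hat x(T)|^2\le C\delta\|r\|^2 .
\end{equation}

\emph{The true payoff.} Taylor's formula and (A2) give
\begin{align*}
J-\tilde J\le{}&-\int_{t_0}^T\Bigl\{\bigl[L_x(t,x,u)-M_x(t,x,v)\bigr]\cdot\eta+M_v(t,x,v)\cdot\zeta\Bigr\}dt-DG(x(T))\cdot\eta(T)\\
&+\frac\Lambda2\Bigl[\int_{t_0}^T\bigl(2|\eta|^2+|\zeta|^2\bigr)dt+|\eta(T)|^2\Bigr].
\end{align*}
If $(x,u)$ is replaced by $(\hat x,\hat u)$, the terms linear in $\eta$ and $\zeta$ have expectation zero. By (A2), \eqref{eq:sizes} and~\eqref{eq:pred}, the replacement changes their expectation by at most $C\delta\|r\|Z$. Since $\|r\|\le\|e\|+2Z$,
\[
\E(J-\tilde J)\le\Bigl(\frac\Lambda2+C\delta\Bigr)Z^2+C\delta\|e\|Z\le\Lambda Z^2+\theta\|e\|^2,
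\]
once $\delta_0$ is small enough in terms of $\lambda$ and $\Lambda$. With~\eqref{eq:fict}, $\E J\le W_\kappa(t_0,x_0)+3\varepsilon$.

\emph{A positive delay for the evader.} Let the evader compute $u$ from $v$ as above, but execute it $h$ later, playing zero at first. A pursuer strategy composed with this shift still has delay $\delta$, so the bound applies to $J(u,v)$. By Lemma~\ref{lem:shift}, the actual payoff differs by $O(h)$. Since $\varepsilon$ and $h$ are arbitrary, (ii) follows.
\end{proof}

\section{Saddle points}\label{sec:saddle}
A \emph{characteristic} from $(t_0,x_0)$ is a solution on $[t_0,T]$ of
\begin{equation}\label{eq:ham}
\dot\gamma=H_p(t,\gamma,p),\qquad\dot p=-H_x(t,\gamma,p)
\end{equation}
with $\gamma(t_0)=x_0$ and $p(T)=DG(\gamma(T))$. Its \emph{payoff} is $J$ evaluated at the controls $u^*(t,\gamma,p)$ and $v^*(t,\gamma,p)$. The position is \emph{regular} if $V$ is $C^2$ on a neighborhood, in $[t_0,T]\times\R^n$, of the graph of $\gamma$ for some characteristic from it. Along any play we write
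\[
\Phi(t)=\int_{t_0}^t(L-M)+V(t,x(t)),\qquad V_0=V(t_0,x_0).
\]
Thus $\Phi$ is $C$-Lipschitz, $\Phi(t_0)=V_0$ and $\Phi(T)=J$.

\subsection{Existence criterion}
\begin{theorem}[Saddle points]\label{thm:saddle}
Assume \textup{(A1)--(A3)}. For the game with delays from $(t_0,x_0)$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item there is a saddle point in pure strategies;
\item there is a saddle point in random strategies;
\item the position is regular.
\end{enumerate}
In particular, saddle points exist at all positions if and only if $V\in C^2([0,T]\times\R^n)$.
\end{theorem}

We use the short-time method of characteristics \citep[Theorem~2 and its proof]{bernard2012}, applied after cutting off $H$ for large $|p|$. For each $K$ there is $h_K>0$ with the following property. Suppose that $|Dg|\le K$ and that $Dg$ is $K$-Lipschitz. Let $(X,P)(t;y)$ solve~\eqref{eq:ham} with value $(y,Dg(y))$ at time $s$. Then $(t,y)\mapsto(t,X)$ is a homeomorphism of the strip $\max\{0,s-h_K\}\le t\le s$. On this strip $S_{t,s}g$ is $C^1$, it is $C^2$ if $g$ is, and
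\begin{equation}\label{eq:classical}
DS_{t,s}g(X)=P,\qquad S_{t,s}g(X)=g(y)+\int_t^s(H-P\cdot H_p).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Averaging shows that (i) implies (ii). Steps (a) and (b) prove that (ii) implies (iii), and step (c) that (iii) implies (i).

Assume (ii). Corollary~\ref{cor:free}(a) and its mirror image give $\kappa$ and functions $\phi\le V\le\psi$ that agree at $(t_0,x_0)$. Here $\phi=W_\kappa$, while $\psi(t)$ is $\kappa$-semiconcave and $\ell$-Lipschitz, with $\psi(t)\ge S_{t,s}\psi(s)$. Let $\Sigma=\{\phi=\psi\}$. At $(t,x)\in\Sigma$, a subgradient of $\phi(t)$ and a supergradient of $\psi(t)$ must coincide. Hence every function between $\phi(t)$ and $\psi(t)$ is differentiable at $x$, with the same gradient, and
\begin{equation}\label{eq:pinch}
|V(t,z)-V(t,x)-DV(t,x)\cdot(z-x)|\le\tfrac\kappa2|z-x|^2\qquad(z\in\R^n).
\end{equation}

\emph{(a) Contact propagates forward.} Let $(t,x)\in\Sigma$, $K=\kappa+\ell+1$ and $t<s\le\min\{t+h_K,T\}$. The function $g=\Ck\psi(s)$ lies between $\phi(s)$ and $\psi(s)$. It is $\ell$-Lipschitz, $\kappa$-semiconvex and $\kappa$-semiconcave, so $Dg$ is $\kappa$-Lipschitz. (This is Ilmanen's insertion lemma; see \citealp{bernard2010}.) By monotonicity, $\phi(t)\le S_{t,s}g\le\psi(t)$. Let $y$ satisfy $X(t;y)=x$. Then $P(t;y)=DV(t,x)$.

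Suppose that $g(y)<\psi(s,y)$. Take a smooth $\chi\ge0$, equal to $1$ near $y$, with compact support in $\{g<\psi(s)\}$. For small $\epsilon>0$, the function $g+\epsilon\chi$ lies below $\psi(s)$ and satisfies the bounds with constant $K$. The solution of~\eqref{eq:ham} ending at $y$ is unchanged. So~\eqref{eq:classical} gives $S_{t,s}(g+\epsilon\chi)(x)=\psi(t,x)+\epsilon$, which contradicts $S_{t,s}\psi(s)\le\psi(t)$. Subtracting a bump excludes $g(y)>\phi(s,y)$ in the same way.

Thus $(s,y)\in\Sigma$ and $Dg(y)=DV(s,y)$. By iteration, the solution $(\gamma,p)$ of~\eqref{eq:ham} starting from $(x_0,DV(t_0,x_0))$ satisfies $(t,\gamma(t))\in\Sigma$ and $p(t)=DV(t,\gamma(t))$ on $[t_0,T]$. It is therefore a characteristic.

\emph{(b) Smoothness propagates backward.} Suppose that $V(s)$ is $C^2$ near $y=\gamma(s)$, as it is for $s=T$. Let $q$ be its affine tangent at $y$, and let $\omega(z)=\sqrt{1+|z-y|^2}-1$. By~\eqref{eq:pinch} and the Lipschitz bound, $|V(s)-q|\le a\omega$ on $\R^n$, where $a$ depends only on $\kappa$ and $\ell$. Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Put $\chi_\rho(z)=\chi((z-y)/\rho)$ and
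\[
g^\pm=q+\chi_\rho\,(V(s)-q)\pm(1-\chi_\rho)\,a\omega .
\]
Then $g^-\le V(s)\le g^+$, with equality near $y$.

By~\eqref{eq:pinch}, $|D^2V(s,y)|\le\kappa$. Hence, for small $\rho$, on the support of $\chi_\rho$ the functions $V(s)-q$ and $a\omega$ are $O(\rho^2)$, their gradients are $O(\rho)$, and their Hessians are $O(1)$, with constants depending only on $\kappa,\ell,\chi$. So $g^\pm$ are $C^2$, and their first and second derivatives are bounded by a number $K'$ independent of $s$.

By~\eqref{eq:classical}, the $C^2$ functions $S_{t,s}g^\pm$ coincide near the graph of $\gamma$ for $\max\{t_0,s-h_{K'}\}\le t\le s$. They enclose $V$, which is therefore $C^2$ there. Finitely many overlapping steps reach $t_0$, and the position is regular.

\emph{(c) Pure strategies at a regular position.} By symmetry it suffices to treat the pursuer. Let $V$ be $C^2$ near the tube $|x-\gamma(t)|\le\rho$. Constants may now depend on this tube, but not on $\delta$. Where $V$ is $C^2$, the integral curves of $H_p(t,x,DV)$, lifted by $DV$, solve~\eqref{eq:ham}. Backward uniqueness from $T$ gives $p(t)=DV(t,\gamma(t))$.

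Extend $DV$ outside the tube by radial projection onto it. Let $\bar u(t,x)$ and $\bar v(t,x)$ be $u^*$ and $v^*$ evaluated at this extension. The field $b=\bar u+\bar v$ is Lipschitz in $x$ and has $\gamma$ as an integral curve.

Let $t^-=\max\{t_0,t-\delta\}$, and let $\hat x(t)$ be the position at time $t$ of the integral curve of $b$ through $(t^-,x(t^-))$. The pursuer begins by playing $v(t)=\bar v(t,\hat x(t))$. Put $d=u-\bar u(t,x)$ and $d'=v-\bar v(t,x)$. Since $\dot x=b+d+d'$, Gr\"onwall's inequality gives $|d'(t)|\le C\int_{t^-}^t(|d|+|d'|)$. In the norm $\|\cdot\|_s$ of $L^2(t_0,s)$, this yields $\|d'\|_s\le C\delta(\|d\|_s+\|d'\|_s)$. For small $\delta$ it follows that
\[
\Lambda\|d'\|_s^2\le\tfrac\lambda2\|d\|_s^2,\qquad|x(s)-\gamma(s)|\le C\|d\|_s .
\]
Choose $m_0>0$, independent of $\delta$, so that the state stays in the tube while $\|d\|_s^2\le m_0$. In the tube, \eqref{eq:isaacs} and (A2) give $\dot\Phi\ge\frac\lambda2|d|^2-\frac\Lambda2|d'|^2$. Hence
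\[
\Phi(s)\ge V_0+\tfrac\lambda4\|d\|_s^2\qquad\text{while }\|d\|_s^2\le m_0 .
\]

If $\|d\|_s^2$ never reaches $m_0$, then $J\ge V_0$. Otherwise let $\tau$ be the first time it does, and $\tau'$ the first time $t_0+k\delta\ge\tau$. The pursuer keeps its rule until $\min\{\tau'+\delta,T\}$. If time remains, it then executes, $\delta$ late, the response to $u$ of a $\delta$-optimal feedback simulated from $(\tau',x(\tau'))$. Such a feedback is given by the mirror image of Lemma~\ref{lem:feedback}. The resulting strategy is pure and has delay $\delta$. By Lemma~\ref{lem:shift} and the Lipschitz bound on $\Phi$,
\[
J\ge\Phi(\tau)-C\delta\ge V_0+\lambda m_0/4-C\delta .
\]
This is at least $V_0$ for small $\delta$, so the strategy is optimal.
\end{proof}

\subsection{Pure and random optimal strategies}
Randomization creates no new saddle points. For a single player, however, it can create optimal strategies.

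\begin{proposition}[Pure optimal strategies]\label{prop:pure}
If a player has a pure optimal strategy at $(t_0,x_0)$, then $V_0$ is the payoff of a characteristic from this position.
\end{proposition}
\begin{proof}
By symmetry, let $B$ be a pure optimal pursuer strategy, with delay $\delta$. Along every play $(u,B[u])$ we have $\Phi(t)\ge V_0$ for all $t$. Otherwise the evader could continue from $t$ with Lemma~\ref{lem:feedback} and produce a control with $J<V_0$.

Take a partition $t_0<\dots<t_m=T$ with $m\ge2$ and mesh at most $\delta/2$. Suppose that $u$ has been constructed up to $t_k$, with $\Phi(t_k)=V_0$. The control $v$ on $[t_k,t_{k+1}]$ is then fixed. Lemma~\ref{lem:feedback} gives continuations $u_\varepsilon$ with
\[
\Phi(t_{k+1})+\theta\int_{t_k}^{t_{k+1}}|e|^2\le V_0+\varepsilon .
\]
Thus $e\to0$ in $L^2$ as $\varepsilon\to0$. By~\eqref{eq:mismatch} and Gr\"onwall's inequality, $u_\varepsilon$ converges in $L^2$ to a control with $u=F(t,x,v)$, $|u|\le R-1$ and $\Phi(t_{k+1})=V_0$. By induction we obtain a play with $e=0$ and $J=V_0$.

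A variation of $u$ on $[t_k,t_{k+2}]$ does not change $v$ before $t_{k+2}$, and it cannot lower $\Phi(t_{k+2})$. Bounded variations with zero integral give the Euler--Lagrange equation: $p=-L_u$ has an absolutely continuous version with $\dot p=-(L_x-M_x)$. The intervals overlap, so this holds on $[t_0,T]$. Free variations on the last interval give $p(T)=DG(x(T))$. Since $e=0$, also $M_v=p$. Hence $(x,p)$ is a characteristic with payoff $V_0$.
\end{proof}

\begin{proposition}[Randomization can be necessary]\label{prop:example}
Let $n=1$, $T=2\pi$ and
\[
L=\frac{u^2}4,\qquad M=\frac{v^2}{2(2-\sin t)},\qquad G=\sqrt{1+x^2}.
\]
At every position $(0,x_0)$ with $|x_0|<\sqrt3$, the pursuer has an optimal strategy but no pure one, and the evader has no optimal strategy.
\end{proposition}
\begin{proof}
Assumptions (A1)--(A3) hold, and $H=-\frac12p^2\sin t$. After a change of time, the Hopf--Lax formula on each half of $[0,2\pi]$ gives
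\[
V(\pi,z)=\max_y\bigl[G(y)-\tfrac14(y-z)^2\bigr],\qquad V(0,x)=\min_z\bigl[V(\pi,z)+\tfrac14(z-x)^2\bigr].
\]
Thus $V(\pi,0)=\frac54$ and $V_0\le\frac54+\frac14x_0^2$.

Let $P=\pm\sqrt3/2$ be random with mean $x_0/2$. Put $p_t=x_0/2$ for $t<\pi$ and $p_t=P$ afterwards, and let the pursuer play $v=(2-\sin t)p_t$. We have $G(y)\ge Py+\frac12$, and the evader's control before time $\pi$ is independent of $P$. Therefore
\[
\E J\ge\tfrac12+\tfrac12x_0^2+\E\int_0^{2\pi}\bigl[p_t(u+v)+L-M\bigr]dt\ge\tfrac12+\tfrac12x_0^2+\E\int_0^{2\pi}H(t,p_t)\,dt=\tfrac54+\tfrac14x_0^2 .
\]
So $V_0=\frac54+\frac14x_0^2$, and this strategy is optimal.

Along a characteristic, $p$ is constant and $\dot\gamma=-p\sin t$. It ends at $x_0$ and has payoff $G(x_0)$. But $V_0-G(x_0)=\frac14(G(x_0)-2)^2>0$. By Proposition~\ref{prop:pure}, no optimal strategy is pure. By Theorem~\ref{thm:saddle} there is no saddle point, so the evader has no optimal strategy.
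\end{proof}

\section{Comparison with the conic escape game}\label{sec:conic}
The game of \citet{ruiz2026a} has hard control constraints and an exit-time payoff, so the theorems above do not apply to it. Its corner can be treated directly.

In normalized units the dynamics are $\dot x=u_x+\omega_py$ and $\dot y=u_y-v_p-\omega_px$, with $|\mathbf u|\le\nu$ and $|\omega_p|\le|v_p|\le1$. The pursuer maximizes the time of first exit from the closed cone $|x|\le y\tan\alpha$. Let $0<\alpha<\pi/2$ and $\sin\alpha<\nu\le1$. Let $c$ be the corner of the barrier and $\tau_I$ the travel time along the barrier. We use three results of that paper.
\begin{enumerate}[label=(R\arabic*)]
\item The relay $v_p=-1$, $\omega_p=-\sgn x$, with Filippov solutions, is a nonanticipative strategy that prevents exit from $c$ forever (Lemma~1 and Theorem~1 there).
\item No relay solution from $c$ meets the boundary of the cone before $\tau_I$ (Lemmas~3 and~4 there).
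\item Some nonanticipative evader strategy forces exit from $c$ before $\tau_I$ against every control (Lemma~7 there).
\end{enumerate}

\begin{proposition}[The corner with delays]\label{prop:corner}
From $c$, the conic game in pure strategies with positive delays has upper value $+\infty$ and lower value $\tau_I$.
\end{proposition}
\begin{proof}
A strategy with positive delay determines a play against any nonanticipative strategy. This pairing argument is standard; see \citet{blw2012}. Pairing a delayed evader with (R1) produces a pursuer control against which that evader never exits. Pairing a delayed pursuer with (R3) produces an evader control that exits before $\tau_I$. So the upper value is $+\infty$, and the lower value is at most $\tau_I$.

For the reverse bound we follow the compactness proof of Lemma~5 of \citet{ruiz2026a}. Let the pursuer play $v_p=-1$ and $\omega_p(t)=-\sgn x(\max\{t-\delta,0\})$. Suppose that, for some $T<\tau_I$ and delays $\delta_k\downarrow0$, there are plays that exit by time $T$. Along a subsequence the trajectories converge uniformly on $[0,T]$, and the controls converge weakly-$*$. The dynamics are affine in the controls, and the limiting turn rate is $-\sgn x$ almost everywhere where $x\ne0$. The limit is thus a relay solution that meets the boundary by time $T$, contrary to (R2).
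\end{proof}

A sampled evader can be paired with (R1) in the same way, so it cannot force exit from $c$ either. This answers the two questions about the corner in \citet{ruiz2026a}. There the value jumps across the barrier, so any delay costs the pursuer an infinite holding time. In Corollary~\ref{cor:free}(c) the value is Lipschitz, and a concave corner costs an amount of order $\delta$.

\section{Conclusion and future work}\label{sec:concl}
For smooth, fully actuated games with strongly convex control costs, a short reaction delay corresponds, up to a constant factor in the delay, to a one-sided curvature constraint on subsolutions of Isaacs' equation. The maximizer attains the value with a positive delay exactly where a semiconvex subsolution touches it. Both players attain it exactly where the value is classical along a whole characteristic.

We have not determined whether $\Vl=\Vu$ for a fixed delay, nor the best constants in Theorem~\ref{thm:main}. It also remains to find the analogue of $W_\kappa$ for active control constraints and underactuated vehicles, for which the fictitious control $v-\zeta$ of Section~\ref{sec:E} need not be admissible.

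\appendix
\section{Proof of Lemma~\ref{lem:feedback}}\label{app:feedback}
We use the proximal aiming construction of \citet{cls1997} and retain one extra term.

\emph{Pointwise inequality.} The function $w\mapsto M(t,x,w)-p\cdot w$ has a $\Lambda$-Lipschitz gradient. It therefore exceeds its minimum by at least $\theta|M_v-p|^2$. For $u=u^*(t,x,p)$ we have $e(t,x,u,w)=M_v-p$. Hence, for all $w$,
\begin{equation}\label{eq:surplus}
p\cdot(u+w)+L(t,x,u)-M(t,x,w)+\theta|e(t,x,u,w)|^2\le H(t,x,p).
\end{equation}

\emph{The feedback.} Constants may depend on $R'$ here. Let $\psi(t,x)=S_{t,s'}g(x)$ and, for $0<\sigma<1$,
\[
\psi^\sigma(t,x)=\min_{(t',x')\in[s,s']\times\R^n}\Bigl\{\psi(t',x')+\frac{|t-t'|^2+|x-x'|^2}{2\sigma}\Bigr\}.
\]
Since $\psi$ is Lipschitz, $|\psi^\sigma-\psi|\le C\sigma$, and every minimizer lies within $C\sigma$ of $(t,x)$. Select the lexicographically least minimizer, which is a Borel choice, and put $(q,p)=(t-t',x-x')/\sigma$. Then $|q|\le C$, $|p|\le\ell$, and
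\begin{equation}\label{eq:prox}
\psi^\sigma(t+h,x+z)\le\psi^\sigma(t,x)+qh+p\cdot z+\frac{h^2+|z|^2}{2\sigma}.
\end{equation}
If $s<t'<s'$, then $(q,p)$ is a subgradient of the viscosity solution $\psi$ at $(t',x')$. So $q+H(t',x',p)\le0$, and $q+H(t,x,p)\le C\sigma$.

Divide $[s,s']$ into periods of length $h\le\sigma^2$. In a period that starts at $(t,x)$, the evader holds $u^*(t,x,p)$.

\emph{The estimate.} Consider $\psi^\sigma(t,y(t))$ plus the integral in the lemma taken up to time $t$. By~\eqref{eq:surplus} and~\eqref{eq:prox}, this quantity increases by at most $Ch(\sigma+h/\sigma)$ over a period with $s<t'<s'$. The other periods lie within $C\sigma$ of $s$ or $s'$, and each contributes at most $Ch$. The total increase is $O(\sigma)$, and a small $\sigma$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}
Fix $\mu$ and $A\in\mathcal A_I$, and divide $I$ into equal periods of length $h$. Let $A^h[v]$ be zero on the first period. On each later period, let it equal the mean of $A[v]$ over the preceding period. For every $v$, $A^h[v]\to A[v]$ in $L^2$ as $h\to0$. By dominated convergence, the integrals in~\eqref{eq:Q} converge.

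Each of these finitely many means is a $\mathbb B$-valued Borel function of the restriction of $v$ to the time before the period in which it is used. These restrictions range over a compact metrizable space. So each mean can be approximated in $L^1(\mu)$ by continuous functions of the same restriction, and projection onto $\mathbb B$ keeps the values admissible. This gives maps in $\mathcal A_I^c$ whose integrals approach that of $A$. Since $J_I$ is Lipschitz in $u$, we may restrict further to $\mathcal D_I$.

For $A\in\mathcal A_I^c$, the function $J_I(x,A[v],v)$ is uniformly Lipschitz in $x$, and bounded and upper semicontinuous in $v$. Its integral is therefore upper semicontinuous in $(x,\mu)$, and so is the infimum $Q_I$.\qed

\end{document}
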